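\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\overline\alpha}

\begin{document}
\title[A critical exponent in the Robbins-Monro conditions]{A critical exponent in the Robbins-Monro conditions under persistent exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rokhlin proved Bradtke's conjecture on global-clock learning rates for persistent exploration, finite state spaces and monotone rates. We show that, for aperiodic Markov decision processes with bounded mean return times, either of the last two assumptions can be dropped, but not both, and we find the exact trade-off. A series test of Wiener type assigns an exponent $p_*\in[0,1]$ to every Robbins-Monro sequence. The sequence works in all processes which keep more than a fraction $r$ of their mass from escaping to infinity if and only if $p_*\le r$. We also characterize the processes for which the conjecture holds without restrictions.
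\end{abstract}

\subjclass[2020]{93E35, 62L20, 60K05}
\keywords{Robbins-Monro conditions, learning rate, persistent exploration, countable Markov decision processes, controlled renewal processes}

\maketitle

\section{Problem description}
\label{sec:1}
Asynchronous algorithms such as $Q$-learning follow a trajectory $(x_t,a_t)$ of a Markov decision process (MDP) and update one state-action pair at a time. If the step at iteration $t$ is a deterministic number $\alpha_t\in(0,1)$ (a global clock), then the pair $(x,a)$ receives the steps
$$\gamma_t(x,a)=\alpha_t\one_{\{x_t=x,a_t=a\}}.$$
The classical convergence theorems \cite{jaakkola,tsitsiklis} require that, almost surely,
\begin{equation}\label{RM}
\sum_{t}\gamma_t(x,a)=\infty,\qquad \sum_t\gamma_t^2(x,a)<\infty.
\end{equation}
Call $\alpha$ a Robbins-Monro sequence if $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The conjecture of Bradtke \cite{bradtke} says that (\ref{RM}) holds for such sequences. Only the divergence is in question.

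Szepesv\'ari and Littman \cite{szepesvari} pointed to a common upper bound on the times between visits as a sufficient condition. Rokhlin \cite{rokhlin} proved the conjecture for all persistent exploration strategies, which select each action with conditional probability at least $c>0$. He assumed that the MDP is finite and communicating, and that the learning rate is monotone. The later results known to us also concern finite state spaces: see \cite{karandikar} for a global clock along a fixed irreducible chain and \cite{nanda} for time-varying policies. The negative results of \cite{ayesta} and \cite{antrobius} have other causes, namely an unstable state process and an unstable limiting differential equation.

We allow countable state spaces and arbitrary sequences $\alpha$. Then the conjecture fails, even under strong recurrence assumptions. For every $\varepsilon>0$ we construct an aperiodic MDP with two actions, in which \emph{every} strategy returns to a state $o$ in mean time at most $1+\varepsilon$. Yet some strategy, which always gives each action probability at least $0.49$, achieves
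\begin{equation}\label{primes}
\sum_{t\ \text{prime}}\frac1t\,\one_{\{x_t=o\}}<\infty\quad\text{a.s.}
\end{equation}

The main result, Theorem \ref{th:3}, says exactly which sequences can be avoided in this way. It compares two numbers. The first is the fraction $\rho$ of time which the MDP is guaranteed to spend in a finite set. The second is the exponent $p_*(\alpha)$ at which the series (\ref{Sp}) passes from convergence to divergence. Conditions (\ref{RM}) hold whenever $\rho>p_*(\alpha)$, and this threshold cannot be lowered for any $\alpha$. The global-clock result of \cite{rokhlin} corresponds to $\rho=1$, $p_*=0$. Theorem \ref{th:4} answers the dual question, for which MDPs the conjecture is true. It shows that a common upper bound on the return times, in the sense of stochastic domination by an integrable variable, is necessary as well as sufficient.

\section{Markov decision processes and learning rates}
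\label{sec:2}
Let the state space $X$ be finite or countable, let the action set $A$ be finite, and let $q(y|x,a)$ be a transition kernel. Put $\mathscr H_t=\sigma(x_0,a_0,\dots,a_{t-1},x_t)$. A strategy $\pi$ specifies the conditional law $\pi_t$ of $a_t$ given $\mathscr H_t$. Together with an initial state $z$ it defines a measure $\PP_{z,\pi}$. Fix $0<c\le1/|A|$ and denote by $\Pi_c$ the set of strategies with $\pi_t(a)\ge c$ for all $t,a$. Strategies from $\Pi_c$ can be concatenated at stopping times, and the continuation of such a strategy after any history is again in $\Pi_c$.

We call $(X,A,q,c)$ a \emph{model} if the matrix $\overline P(x,y)=|A|^{-1}\sum_aq(y|x,a)$ is irreducible (the MDP is communicating) and aperiodic. Aperiodicity excludes the trivial counterexamples in which $\alpha$ is concentrated on one residue class. A sequence $\alpha$ is \emph{admissible} for a model if $\sum_t\gamma_t(x,a)=\infty$ $\PP_{z,\pi}$-a.s. for all $z,x,a$ and all $\pi\in\Pi_c$.

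For $\pi\in\Pi_c$ we have $\PP_{y,\pi}(x_n=x,a_n=a)\ge c(c|A|)^n\overline P^n(y,x)$. So, given $(x,a)$ and a finite set $F\subset X$, for every sufficiently large $n_0$ there is $\delta>0$ such that
\begin{equation}\label{aper}
\PP_{y,\pi}(x_n=x,a_n=a)\ge\delta,\qquad y\in F,\quad \pi\in\Pi_c,\quad n_0\le n\le2n_0.
\end{equation}

Define the \emph{retained mass} of a model by
$$\rho=\sup_{F\text{ finite}}\ \inf_{z\in X}\ \liminf_{n\to\infty}\ \inf_{\pi\in\Pi_c}\frac1n\sum_{t=1}^n\PP_{z,\pi}(x_t\in F).$$
With $\tau_x=\min\{t\ge1:x_t=x\}$ we have
\begin{equation}\label{wald}
\sup_{\pi\in\Pi_c}\EE_{x,\pi}\tau_x\le m<\infty\quad\Longrightarrow\quad\rho\ge1/m.
\end{equation}
Indeed, uniform play from $x$ reaches any $z\ne x$ before $\tau_x$ with positive probability, and can then be switched to any strategy in $\Pi_c$. Hence $m_z=\sup_{\pi\in\Pi_c}\EE_{z,\pi}\tau_x<\infty$. If $N$ counts the visits to $x$ in $[1,n]$, then summing the lengths of the excursions gives $n\le m_z+m\EE_{z,\pi}N$, and (\ref{wald}) follows. In the same way, $n$ consecutive instants beginning with a visit to $x$ contain at least $n/m$ visits on average.

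We turn to the learning rates. All time intervals below consist of integers, and $f(I)=\sum_{t\in I}f_t$ for a sequence $f$. Put $\ba(I)=\min\{1,\alpha(I)\}$ and $B_k=[2^k,2^{k+1})$. For $0<p<1$ let
\begin{equation}\label{Sp}
W_p(B_k)=\min_{\mathcal P}\left(\sum_{I\in\mathcal P}\Big(\frac{|I|}{2^k}\Big)^{1-p}\,\ba(I)^p\right)^{1/p},\qquad S_p(\alpha)=\sum_{k=0}^\infty W_p(B_k),
\end{equation}
where $\mathcal P$ runs over the partitions of $B_k$ into intervals. This resembles the Wiener test, with a weighted Hausdorff content of dimension $1-p$ in place of a capacity. At $p=1$ the formula gives $\ba(B_k)$, so that $S_1(\alpha)=\infty$ is just the condition $\sum\alpha_t=\infty$. The expression under the minimum is a weighted power mean of the numbers $2^k\ba(I)/|I|$. Therefore $S_p$ is non-decreasing in $p$. Define
$$p_*(\alpha)=\sup\{p\in(0,1):S_p(\alpha)<\infty\},\qquad\sup\emptyset=0.$$

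We will use the conditional Borel-Cantelli lemma \cite[Section 12.15]{williams}: if $(\mathscr K_j)$ is a filtration and $M_j\in\mathscr K_{j+1}$, then infinitely many $M_j$ occur a.s. on the event $\{\sum_j\PP(M_j|\mathscr K_j)=\infty\}$. We also need a standard zero-one argument.

\begin{lemma}\label{lem:1}
Let $d_k\ge0$, $\sum d_k=\infty$, $\theta>0$ and $U_k\in\sigma(\bigcup_t\mathscr H_t)$. If $\liminf_k\PP(U_k|\mathscr H_s)\ge\theta$ a.s. for every $s$, then $\sum d_k\one_{U_k}=\infty$ a.s.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the event of divergence. The ratios $Z_n=\sum_{k\le n}d_k\one_{U_k}/\sum_{k\le n}d_k$ lie in $[0,1]$ and tend to zero outside $\Gamma$. Hence $\PP(\Gamma|\mathscr H_s)\ge\limsup_n\EE(Z_n|\mathscr H_s)\ge\theta$. Letting $s\to\infty$, we get $\one_\Gamma\ge\theta$ a.s.
\end{proof}

\section{Robbins-Monro conditions above the critical exponent}
\label{sec:3}
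The first lemma is deterministic. It is modelled on the self-improvement of reverse H\"older inequalities: see \cite{gehring} and, for the one-sided case, \cite{cruz}. Here no such inequality is assumed. The intervals on which it fails become pieces of a partition.

\begin{lemma}\label{lem:2}
Let $0<p<p_1<1$. Let $u$ be a non-negative sequence on a finite interval $H$, equal to $1$ at its first point. There is a partition of $H$ into intervals $J=[s,b]$ such that the numbers $v_J=u_s$ are positive and
\begin{equation}\label{part}
u((s,b])\le p_1(b-s)v_J,\qquad\sum_J|J|\,v_J^{-p/(1-p)}\le C|H|,
\end{equation}
where $C$ depends only on $p,p_1$.
\end{lemma}
\begin{proof}
Proceed from left to right. If $s$ is the first point not yet covered, let $b\ge s$ be the largest point of $H$ with $u((s,b])\le p_1(b-s)u_s$. The point $b=s$ always qualifies. By maximality and subtraction,
\begin{equation}\label{after}
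u((b,b'])>p_1(b'-b)v_J\quad\text{for all } b'\in H,\ b'>b.
\end{equation}
In particular $u_{b+1}>0$, so all $v_J$ are positive. Put $v_t=v_J$ for $t\in J$. Then $u(J)\le v(J)$ for every piece $J$.

We claim that a non-empty union $E$ of pieces, not containing the first piece, satisfies
\begin{equation}\label{growth}
v(E)\ge p_1|H|\,(|E|/|H|)^{1/p_1}.
\end{equation}
Use downward induction on $|E|$. Among the maximal intervals of $E$ choose one, $I$, with $v(I)/|I|\le v(E)/|E|$. Let $J$ be the piece just before $I$. By (\ref{after}), $v(I)\ge u(I)\ge p_1|I|v_J$. Thus $v_J\le v(E)/(p_1|E|)$. If $J$ is the first piece, then $v_J=1$ and $v(E)\ge p_1|E|$, which implies (\ref{growth}). Otherwise Bernoulli's inequality gives
$$v(E\cup J)\le v(E)\Big(1+\frac{|J|}{p_1|E|}\Big)\le v(E)\Big(\frac{|E\cup J|}{|E|}\Big)^{1/p_1},$$
and (\ref{growth}) for $E$ follows from (\ref{growth}) for $E\cup J$.

For $0<\lambda<1$ apply the claim to $E_\lambda=\{t:v_t\le\lambda\}$. Since $v(E_\lambda)\le\lambda|E_\lambda|$, we get $|E_\lambda|\le|H|(\lambda/p_1)^{p_1/(1-p_1)}$. With $\theta=p/(1-p)<p_1/(1-p_1)$ it follows that
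$$\sum_{t\in H}v_t^{-\theta}\le|H|+\theta\int_0^1\lambda^{-\theta-1}|E_\lambda|\,d\lambda\le C|H|.\qedhere$$
\end{proof}

\begin{theorem}\label{th:1}
If $S_p(\alpha)=\infty$ for some $p\in(0,\rho)$, then $\alpha$ is admissible for the model.
\end{theorem}
\begin{proof}
Fix $z$, $(x,a)$, $\pi\in\Pi_c$ and numbers $p<p_1<p_2<\rho$. Choose a finite set $F$ for which the lower limit in the definition of $\rho$ exceeds $p_2$ for every initial state. Choose $n_0$ and $\delta$ so that (\ref{aper}) holds and
\begin{equation}\label{occup}
\sum_{t=1}^n\PP_{y,\pi'}(x_t\in F)\ge p_2n,\qquad y\in F,\quad\pi'\in\Pi_c,\quad n\ge n_0.
\end{equation}
Let $\zeta_t$ be independent uniform variables on $[0,1]$, independent of the trajectory. Put $\mathscr G_t=\mathscr H_t\vee\sigma(\zeta_s:s<t)$. Call $t$ \emph{marked} if $\zeta_t<\gamma_t(x,a)$. By the Borel-Cantelli lemma, applied conditionally on the trajectory, it suffices to show that a.s. there are infinitely many marks.

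(a) We show that, for some $\delta_0>0$ and all $k,s_0$ with $2^{k-1}\ge\max\{n_0,s_0\}$,
\begin{equation}\label{block}
\PP\big(\text{there is a mark in }[s_0,2^{k+1})\,\big|\,\mathscr G_{s_0}\big)\ge\delta_0W_p(B_k)\quad\text{on }\{x_{s_0}\in F\}.
\end{equation}
In this step $\PP$ denotes the conditional law. Let $\nu$ be the first marked time $t\ge s_0$. Apply Lemma \ref{lem:2} to
$$u_t=\PP(x_t\in F,\ \nu\ge t),\qquad t\in H=[s_0,2^{k+1}-n_0).$$
Consider a piece $J=[s,b]$. If $b-s\ge n_0$, then (\ref{occup}) gives
$$p_2(b-s)v_J\le\sum_{t=s+1}^b\PP(x_s\in F,\ \nu\ge s,\ x_t\in F)\le u((s,b])+(b-s)\PP(\nu\in J).$$
By (\ref{part}), $\PP(\nu\in J)\ge(p_2-p_1)v_J$. If $b-s<n_0$, choose $t\in J+n_0$ with $\alpha_t\ge\alpha(J+n_0)/n_0$. Then $n_0\le t-s<2n_0$, and (\ref{aper}) gives
$$\PP(s\le\nu\le t)\ge\PP(x_s\in F,\ \nu\ge s,\ t\text{ is marked})\ge\delta\alpha_tv_J.$$
In both cases
$$\PP(s\le\nu\le b+n_0)\ge\delta_1v_J\,\ba(J+n_0),\qquad\delta_1=\min\{p_2-p_1,\delta/n_0\}.$$
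Each instant belongs to at most $n_0+1$ of the intervals $[s,b+n_0]$. Hence
$$\sum_Jv_J\,\ba(J+n_0)\le\frac{n_0+1}{\delta_1}\,\PP(\nu<2^{k+1}).$$
The non-empty sets $(J+n_0)\cap B_k$ form a partition of $B_k$. By (\ref{Sp}), H\"older's inequality and (\ref{part}),
\begin{align*}
2^{k(1-p)}W_p(B_k)^p&\le\sum_J|J|^{1-p}\,\ba(J+n_0)^p\\
&\le\Big(\sum_Jv_J\,\ba(J+n_0)\Big)^p\Big(\sum_J|J|v_J^{-p/(1-p)}\Big)^{1-p}\\
&\le\Big(\frac{n_0+1}{\delta_1}\,\PP(\nu<2^{k+1})\Big)^p(C2^{k+1})^{1-p}.
\end{align*}
This proves (\ref{block}).

(b) Fix $L$ with $2^{1-L}\le p_2/2$, and consider only large $k$. Let $U_k$ be the event that $F$ is visited in $[2^{k-L},2^{k-1}]$. Let $\sigma_k$ be the time of the first such visit, and put $\sigma_k=2^{k-1}$ outside $U_k$. Given $\mathscr H_s$, the expected number of visits to $F$ in $(s,2^{k-1}]$ is at least $p_2(2^{k-1}-s)$ for all large $k$, by the choice of $F$. It is at most $2^{k-L}+2^{k-1}\PP(U_k|\mathscr H_s)$. Hence $\liminf_k\PP(U_k|\mathscr H_s)\ge p_2/2$.

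Restrict $k$ to a residue class modulo $L+1$ along which $\sum W_p(B_k)=\infty$. Let $M_k$ be the event that $[\sigma_k,2^{k+1})$ contains a mark. By (\ref{block}) and Lemma \ref{lem:1},
$$\sum_k\PP(M_k|\mathscr G_{\sigma_k})\ge\delta_0\sum_kW_p(B_k)\one_{U_k}=\infty\quad\text{a.s.}$$
Since $M_k\in\mathscr G_{2^{k+1}}\subset\mathscr G_{\sigma_{k+L+1}}$, infinitely many $M_k$ occur a.s.
\end{proof}

Square summability was not used. Theorem \ref{th:1} also applies to the rates $1/\varphi(t,N_t)$ of \cite{rokhlin}, where $N_t\le t+1$ is a local clock and $\varphi>1$ is non-decreasing in its second argument. Such a rate is bounded from below by $\alpha_t=1/\varphi(t,t+1)$.

\section{Counterexamples below the critical exponent}
\label{sec:4}
It is known that non-stationary strategies in countable MDPs can behave unlike all stationary ones: see \cite{fisher}, and \cite{cavazos} for a pathwise effect in a stable MDP. We need an MDP in which a strategy can order an absence of a prescribed length $\ell$ and obtain it with probability about $K/\ell$. Forced exploration corrupts the orders, so they are transmitted by a repetition code.

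\begin{lemma}\label{lem:3}
Let $K>0$, $0<\varepsilon<1$ and $0<c<1/2$. There are a model with $A=\{0,1\}$, a state $o$ and an integer $\ell_0\ge2$ such that $\tau=\tau_o$ has the following properties.
\begin{itemize}
\item[(i)] $\EE_{o,\pi}\tau\le1+K+\varepsilon$ for every strategy $\pi$, persistent or not.
\item[(ii)] For $\ell=1$ and for every $\ell\ge\ell_0$ there is $\pi^\ell\in\Pi_c$ with
$$\EE_{o,\pi^\ell}\big[(1+\tau)^{K+2};\ \tau\notin\{1,\ell\}\big]\le\varepsilon.$$
For $\ell\ge\ell_0$, moreover, $\PP_{o,\pi^\ell}(\tau=\ell)\ge(1-\varepsilon)K/\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $g_n=g_1n^{-K-4}$, where $g_1>0$ is so small that $\sum_{n\ge1}(n+2)^{K+2}g_n\le\varepsilon/2$. Put $e_i=(i+1)\exp(-(1-2c)^2i^2)$. Choose $i_0\ge1$ so that
\begin{equation}\label{i0}
6i^4<2^i,\quad g_{6i^4}\ge K2^{-i}\quad(i\ge i_0),\qquad\sum_{i\ge i_0}e_i2^{(i+1)(K+2)}\le\varepsilon/2,
\end{equation}
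and let $\ell_0=2^{i_0}$.

Cut an infinite binary sequence $\omega$ into consecutive packets, numbered $i_0,i_0+1,\dots$. Packet $i$ consists of $i+1$ groups of $2i^2+1$ letters, so it ends no later than at position $6i^4$. The majority letters of its groups are the binary digits of a number in $[0,2^{i+1})$, called the value of the packet. Say that $\omega$ \emph{orders} $\ell$ if $\ell$ is the value of the first packet $i$ whose value is at least $2^i$. Put $R_0(\omega)=1$ and, for $n\ge1$,
$$R_n(\omega)=\begin{cases}\max\{g_n,K/\ell\}\one_{\{n<\ell\}},&\text{if $\omega$ orders $\ell$},\\ g_n,&\text{if $\omega$ orders nothing}.\end{cases}$$
If the order is made in packet $i$, then $R_n=g_n$ for $1\le n\le6i^4$ by (\ref{i0}). Consequently $R_n(\omega)$ is non-increasing in $n$ and depends only on the word $w$ formed by the first $n$ letters of $\omega$. Denote it by $R(w)$.

Let $X$ be the set of finite words with $R(w)>0$, and let $o$ be the empty word. Define
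$$q(wa|w,a)=\frac{R(wa)}{R(w)},\qquad q(o|w,a)=1-\frac{R(wa)}{R(w)}.$$
During one excursion from $o$, any strategy amounts to drawing a random sequence $\omega$ in advance and playing its letters. Then $\PP(\tau>n|\omega)=R_n(\omega)$. Summation over $n$ gives (i). Every state is accessible from $o$, and by (i) the state $o$ is accessible from every state. Since $q(o|o,a)=1-g_1>0$, we have a model.

For $\ell\in B_j$, $j\ge i_0$, take the sequence whose groups are constant, whose packet $j$ has value $\ell$, and whose other packets have value $0$. For $\ell=1$ take the zero sequence. The strategy $\pi^\ell$ plays this sequence, flipping each letter independently with probability $c$. By Hoeffding's inequality, packet $i$ gets a wrong value with probability at most $e_i$. Thus $\ell\ge\ell_0$ is ordered with probability at least $1-\varepsilon$, and in that case $\PP(\tau=\ell|\omega)\ge K/\ell$.

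If $n\ge2$ is not the number ordered by $\omega$, then $\PP(\tau=n|\omega)=R_{n-1}-R_n\le g_{n-1}$. An order $\ell'\in B_i$ with $\ell'\ne\ell$ requires a wrong value in packet $i$. Hence the expectation in (ii) is at most
$$\sum_{n\ge2}(n+1)^{K+2}g_{n-1}+\sum_{i\ge i_0}e_i2^{(i+1)(K+2)}\le\varepsilon.\qedhere$$
\end{proof}

At time $s$ the strategy will try to jump to a time $b(s)$. One function $b$ has to protect many intervals at once. We obtain it from a discrete form of the rising sun construction of F.~Riesz \cite{riesz}.

\begin{lemma}\label{lem:4}
Let $h_t>0$ for $t\ge0$, and let $h([0,n))/n\to0$. There are integers $b(s)>s$, $s\ge0$, and a constant $C$ such that
\begin{itemize}
\item[(i)] if $s<s'<b(s)$, then $b(s')\le b(s)$;
\item[(ii)] if $h$ is constant on $[t,t']$ and $s<t<b(s)$, then $b(s)>t'$;
\item[(iii)] $\displaystyle\sum_{s:\ s<t<b(s)}\frac1{b(s)-s}\ge\ln h_t-C$ for all $t$.
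\end{itemize}
\end{lemma}
\begin{proof}
Let $\mu(s)$ be the maximum over $b>s$ of the mean of $h$ on $[s,b)$, and let $b(s)$ be the largest maximizer. It exists because these means are positive and tend to zero. For $b>b(s)$ the mean on $[b(s),b)$ is less than $\mu(s)$. Thus
\begin{equation}\label{mu}
\mu(b(s))<\mu(s),\qquad\text{and the mean on $[s',b(s))$ is at least $\mu(s)$ for $s\le s'<b(s)$}.
\end{equation}
If $s<s'<b(s)<b(s')$, then the second assertion, used twice, gives $\mu(b(s))\ge\mu(s')\ge\mu(s)$. This contradicts the first one and proves (i). If (ii) fails, then $h_{b(s)}=h_{b(s)-1}\ge\mu(s)$, which again contradicts $\mu(b(s))<\mu(s)$.

To prove (iii), let $s_1<\dots<s_n$ be the indices in the sum (possibly $n=0$). Put $s_0=-1$, $s_{n+1}=t$ and $\ell_i=b(s_i)-s_i$ for $i\ge1$. For $0\le i\le n$ the orbit of $s_i+1$ under $b$ passes through $s_{i+1}$. Otherwise there would be $s$ with $s_i<s<s_{i+1}<b(s)$. Then $b(s)\ge b(s_{i+1})>t$ by (i), and $s$ would be one of the indices. Since $\mu$ decreases along orbits, the mean of $h$ on $[s_i+1,b(s_{i+1}))$ is at least $\mu(s_{i+1})$.

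For $i=0$ this gives $\mu(s_1)\le\mu(0)$. For $i\ge1$ add the point $s_i$ to this interval, whose length is at least $\ell_{i+1}$. We get $\mu(s_{i+1})\le\mu(s_i)(1+1/\ell_{i+1})$. Hence
$$h_t\le\mu(t)\le\mu(0)\exp\Big(1+\sum_{i=1}^n1/\ell_i\Big).\qedhere$$
\end{proof}

\begin{theorem}\label{th:2}
Let $0<p<1$, $m>1/p$ and $0<c<1/2$. There is a model with two actions and a state $o$ such that $\EE_{o,\pi}\tau_o\le m$ for all strategies, $\rho\ge1/m$, and the following holds. For every $\alpha$ with $S_p(\alpha)<\infty$ there is $\pi\in\Pi_c$ with
$$\sum_t\alpha_t\one_{\{x_t=o\}}<\infty\qquad\PP_{o,\pi}\text{-a.s.}$$
\end{theorem}
\begin{proof}
Put $\kappa=(1-p)/p$ and $K=\kappa/(1-\varepsilon)^2$, where $\varepsilon$ is so small that $1+K+\varepsilon\le m$. Take the model of Lemma \ref{lem:3}. The bound for $\rho$ follows from (\ref{wald}).

(a) We define the strategy. Write $W_k=W_p(B_k)>0$, and let $\mathcal P_k$ be a minimizing partition in (\ref{Sp}). Choose positive $\lambda_k\to0$ with $\sum\lambda_k^{-\kappa}W_k<\infty$. Put $h_0=1$ and
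$$h_t=h_I=\lambda_k\Big(\frac{2^k\,\ba(I)}{|I|\,W_k}\Big)^p,\qquad t\in I\in\mathcal P_k.$$
Substitution in (\ref{Sp}) gives
\begin{equation}\label{h}
h(B_k)=\lambda_k2^k,\qquad\sum_{I\in\mathcal P_k}\ba(I)h_I^{-\kappa}=\lambda_k^{-\kappa}W_k.
\end{equation}
By the first identity Lemma \ref{lem:4} applies. Put $L_s=b(s)-s$ if this number is at least $\ell_0$, and $L_s=1$ otherwise. After a visit to $o$ at time $s$, the strategy $\pi$ follows $\pi^{L_s}$ until the next visit.

Let $\xi_s$, $s\ge0$, be independent, with $\xi_s$ distributed as $\tau_o$ under $\PP_{o,\pi^{L_s}}$. The times of visits to $o$ can be realized as $T_0=0$, $T_{j+1}=T_j+\xi_{T_j}$.

(b) We prove that, for some $C'$ and all $I\in\bigcup_k\mathcal P_k$,
\begin{equation}\label{avoid}
\PP(o\text{ is visited in }I)\le C'h_I^{-\kappa}.
\end{equation}
Let $t$ be the first point of $I$. Put $w_s=1/L_s$ if $s<t<b(s)$ and $L_s\ge\ell_0$, and $w_s=0$ otherwise. Fewer than $\ell_0$ terms of the sum in Lemma \ref{lem:4}(iii) have $b(s)-s<\ell_0$. Therefore
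\begin{equation}\label{Lambda}
\Lambda:=\sum_sw_s\ge\ln h_I-C-\ell_0.
\end{equation}
The unplanned excursions are described by
$$\eta_s=\xi_s\one_{\{\xi_s\notin\{1,L_s\}\}},\qquad D=\bigcup_s[s,s+\eta_s).$$

Suppose that $w_s>0$ and $\xi_s=L_s$ for some $s\notin D$. Then $I$ contains no visit. Indeed, let $s'$ be the last visit in $[0,s]$. If $s'=s$, the next visit is at $b(s)$. If $s'<s$, then $s'+\xi_{s'}>s$ and $\xi_{s'}>1$. As $s\notin D$, this forces $s'+\xi_{s'}=b(s')$, and $b(s')\ge b(s)$ by Lemma \ref{lem:4}(i). In both cases there is no visit in $(s,b(s))$. This interval contains $I$ by Lemma \ref{lem:4}(ii).

Put $K_1=(1-\varepsilon)K$. Given the whole sequence $\eta$, the variables $\xi_s$ remain independent. For $s\notin D$ we have $\eta_s=0$, and $\PP(\xi_s=L_s|\eta_s=0)\ge K_1w_s$. With $Y_s=\sum_{0\le j<\eta_s}w_{s+j}$ we obtain
$$\PP(o\text{ is visited in }I)\le\EE\exp\Big(-K_1\sum_{s\notin D}w_s\Big)\le e^{-K_1\Lambda}\prod_{s<t}\EE e^{K_1Y_s}.$$
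Since $w_s\le1/(t-s+1)$ for $s<t$ and $w_s=0$ for $s\ge t$, we have $Y_s\le\ln(1+\eta_s)$. The inequality $e^y\le1+ye^y$ and Lemma \ref{lem:3}(ii) give
$$\EE e^{K_1Y_s}\le1+K_1\sum_{j\ge0}w_{s+j}\,\EE\big[(1+\eta_s)^K;\ \eta_s>j\big]\le1+\varepsilon K_1\sum_{j\ge0}\frac{w_{s+j}}{(j+2)^2}.$$
So the product is at most $e^{\varepsilon K_1\Lambda}$. As $(1-\varepsilon)K_1=\kappa$, the estimate (\ref{avoid}) follows from (\ref{Lambda}).

(c) By (\ref{h}) and (\ref{avoid}), the sum of $\ba(I)$ over the pieces containing a visit has finite expectation. Almost surely it is finite. Then only finitely many of these pieces have $\alpha(I)>1$, and the sum of $\alpha(I)$ over all of them is finite too.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:3}
Let $\alpha$ be a Robbins-Monro sequence and $0\le r<1$. Conditions (\ref{RM}) hold in every model with $\rho>r$, for all initial states, all pairs $(x,a)$ and all $\pi\in\Pi_c$, if and only if $p_*(\alpha)\le r$, that is,
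$$S_p(\alpha)=\infty\quad\text{for all }p\in(r,1).$$
\end{theorem}
\begin{proof}
If the series diverge and $\rho>r$, apply Theorem \ref{th:1} with $p\in(r,\rho)$. If $S_p(\alpha)<\infty$ for some $p\in(r,1)$, apply Theorem \ref{th:2} with $r<1/m<p$.
\end{proof}

In Theorem \ref{th:2} the $Q$-learning algorithm itself fails. Let all rewards equal $1$, let $\beta\in[0,1)$ be the discount factor, and let $Q_0=0$. Then $Q_t\le Q\equiv1/(1-\beta)$, and the update rule gives
$$Q-Q_t(o,a)\ge Q\prod_{s=0}^\infty(1-\gamma_s(o,a))>0.$$
The example also limits what can be proved for finite MDPs. Forcing a return to $o$ from all words of length $n$ gives a finite model, with mean return time at most $m$ and the same law up to time $n$. Along these models $\sum_{t\le n}\gamma_t(o,a)$ remains bounded in probability.

Let us compute the exponent in some cases. If a Robbins-Monro sequence is non-increasing, then $\ba(I)\ge2^{-k}|I|\min\{1,2^k\alpha_{2^{k+1}}\}$ for $I\subset B_k$. Hence $W_p(B_k)\ge\min\{1,2^k\alpha_{2^{k+1}}\}$, and $p_*=0$ by the condensation test.

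Next, for $t\ge2$ let $\alpha_t=t^{-d}$ on a set $E$ and $\alpha_t=t^{-2}$ outside it, where $1/2<d\le1$. Write $n_k=|E\cap B_k|$.
\begin{itemize}
\item Let $d=1$ and $n_k\asymp2^kk^{-\theta}$, $0<\theta\le1$. Here $\alpha(B_k)\le1$, so by H\"older's inequality the partition into points is optimal. Thus $W_p(B_k)\asymp k^{-\theta/p}$ and $p_*=\theta$. In particular, every value in $[0,1]$ is a critical exponent. The primes have $\theta=1$, which gives (\ref{primes}).
\item Let $d<1$, and let $E\cap B_k$ be an initial segment of $B_k$ with $n_k\sim2^k/k$. For large $k$, a piece containing $n$ points of $E$ has $|I|\ge n$ and $\ba(I)\ge n/n_k$. So $W_p(B_k)^p\ge(n_k/2^k)^{1-p}$, and a partition into two pieces attains this order. Thus $W_p(B_k)\asymp k^{-(1-p)/p}$ and $p_*=1/2$.
\item Let $d<1$, and let $E\cap B_k$ consist of the multiples of $k$. Again $n_k\sim2^k/k$. A piece with $n$ points of $E$ now contributes at least a constant times $n/n_k$ to the inner sum in (\ref{Sp}). To see this, use $|I|\ge nk/2$ for $n\ge2$ and $\ba(I)\ge2^{-(k+1)d}$ for $n=1$. Thus $p_*=0$.
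\end{itemize}
The last two examples show that the exponent depends on the positions of the steps, and not only on their sizes.

\section{Models satisfying Bradtke's conjecture}
\label{sec:5}
Now fix the model and let the sequence vary. Put $G_x(n)=\sup_{\pi\in\Pi_c}\PP_{x,\pi}(\tau_x>n)$.

\begin{theorem}\label{th:4}
In any model,
\begin{itemize}
\item[(i)] all non-increasing Robbins-Monro sequences are admissible if and only if $\rho>0$;
\item[(ii)] all Robbins-Monro sequences are admissible if and only if $\sum_nG_x(n)<\infty$ for every $x$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $x$ and write $\tau=\tau_x$, $G=G_x$, $m=\sup_{\pi\in\Pi_c}\EE_{x,\pi}\tau$.

(a) Suppose that $m=\infty$. With probability $2^{-j}$, $j\ge1$, select a strategy from $\Pi_c$ with $\EE\tau\ge2^j$. This mixture is equivalent to a strategy in $\Pi_c$, since its conditional action probabilities are averages of numbers not less than $c$. Restart it at every visit to $x$. The visits form a renewal process with infinite mean, possibly a terminating one. By the renewal theorem \cite[Chapter XIII]{feller}, $\PP(x_t=x)\to0$.

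If $\rho=0$, then $m=\infty$ by (\ref{wald}). For the strategy just described choose $n_k\ge4^k$ with $\sum_{t<n_k}\PP(x_t=x)\le2^{-k}n_k$. Then $\alpha_t=\sum_{k\ge1}n_k^{-1}\one_{\{t<n_k\}}$ is a non-increasing Robbins-Monro sequence with $\EE\sum_t\gamma_t(x,a)\le1$. The other half of (i) follows from Theorem \ref{th:1}, because $p_*=0$ for non-increasing sequences.

(b) Suppose that $\sum G(n)<\infty$. Then $m<\infty$, so $x$ is reached a.s. after any history. Choose $n_0$ such that (\ref{aper}) holds for $F=\{x\}$ and $\sum_{n\ge n_0}G(n)\le1/2$. Decomposing according to the last visit, we get
$$\limsup_{t\to\infty}\PP\big(\text{no visit to $x$ in }(t-2n_0,t-n_0]\,\big|\,\mathscr H_s\big)\le\sum_{n\ge n_0}G(n)\le1/2.$$
Hence $\liminf_t\PP(x_t=x,a_t=a|\mathscr H_s)\ge\delta/2$, and Lemma \ref{lem:1} gives $\sum\gamma_t(x,a)=\infty$ a.s.

(c) Suppose that $\sum G(n)=\infty$. We claim that $f(t)=\inf_{\pi\in\Pi_c}\PP_{x,\pi}(x_t=x)\to0$. By (a) we may assume that $m<\infty$. Fix $\theta\in(0,1)$ and $L\ge1$ with $4m2^{-L}\le\theta/2$, and let $f(t)\ge\theta$.

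For $k\ge0$ choose a strategy in $\Pi_c$ whose law $\PP_k$, started from $x$, satisfies $\PP_k(\tau>2^{k+1})\ge G(2^{k+1})/2$. Start from $x$ and use this strategy for every excursion beginning at a time $t-j$ with $j\in B_k$. Call $j$ the distance. Put $e_j=\PP(x_{t-j}=x)$ for $j\le t$, and $e_j=0$ for $j>t$. The events that the last visit in $[0,t]$ has distance $j$ are disjoint. So
\begin{equation}\label{last}
\sum_kG(2^{k+1})\,e(B_k)\le2.
\end{equation}
Let $i\ge1$ and $2^{i+L}\le t$. The probability that some excursion leads from a distance at least $2^{i+L}$ to a distance in $[0,2^i)$ is at most
$$\sum_{k\ge i+L}\sum_{j\in B_k}\PP_k(j-2^i<\tau\le j)\le\sum_{k\ge i+L}2^i\,\PP_k(\tau>2^{k-1})\le4m2^{-L}\le\theta/2.$$
Since $e_0\ge\theta$, with probability at least $\theta/2$ there is a visit at a distance in $[2^i,2^{i+L})$. The $2^{i-1}$ instants beginning with the first such visit contain at least $2^{i-1}/m$ visits on average. Thus
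$$\sum_{k=i-1}^{i+L-1}e(B_k)\ge\frac{\theta2^i}{4m}.$$
Multiply by $G(2^{i+L})$, sum over $i$, and use (\ref{last}) together with the monotonicity of $G$:
$$\frac{\theta}{4m}\sum_{i\ge1:\ 2^{i+L}\le t}2^iG(2^{i+L})\le2(L+1).$$
The left side tends to infinity with $t$. So $f(t)\ge\theta$ for only finitely many $t$, and the claim is proved.

Now define times $0=t_0<t_1<\cdots$ and a strategy inductively. Play uniformly from $t_{k-1}$ until the first visit $\sigma>t_{k-1}$. Choose $t_k$ so large that $\EE[f(t_k-\sigma);\sigma\le t_k]\le2^{-k}$. If $\sigma\le t_k$, then from $\sigma$ until $t_k$ follow a strategy attaining $f(t_k-\sigma)$ up to $2^{-k}$. This gives $\PP(x_{t_k}=x)\le2^{1-k}$, so a.s. only finitely many $t_k$ are times of visits. The Robbins-Monro sequence with $\alpha_{t_k}=1/(k+2)$ and $\alpha_t=2^{-t-1}$ at all other times is not admissible.
\end{proof}

The condition in (ii) holds for finite models, where (\ref{aper}) with $F=X$ makes $G_x$ decay exponentially. It also holds for a single positive recurrent chain ($|A|=1$), where $\sum G_x(n)=\EE_x\tau_x$. Thus the counterexamples of Section \ref{sec:4} need an infinite state space, a non-monotone rate and a non-stationary strategy at the same time.

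Two questions remain open. We have not treated models lying exactly on the threshold $\rho=p_*(\alpha)$. Also, the strategy in Theorem \ref{th:2} is designed for the given sequence $\alpha$. We do not know whether the same threshold is reached by $\varepsilon$-greedy or Boltzmann exploration driven by the iterates $Q_t$.

\end{document}
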